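# The Universal Effective Sample Size of Randomly Perturbed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a random unbiased perturbation (RUP) of strength $\tau$, sample means and local polynomial estimators behave as if the sample size $n$ were $n_{\rm eff}=n/(1+n\tau)$. We determine when this principle holds for every learner. Suppose that we observe $J$ independently perturbed datasets, and that each perturbation consists of independent bounded shocks to $B$ unknown cells of the sample space. We show that, up to absolute constants, the data are worth
$$\frac{Jn}{1+n\tau B^{1/(J+1)}}$$
clean observations. Any learner trained on that many clean observations can be matched in quadratic risk, at every target distribution, and no procedure can guarantee more. When distributional uncertainty dominates, the principle therefore holds universally if and only if $J\gtrsim\log B$. The matching estimator is a form of bagging with complex inclusion probabilities. It uses no knowledge of the cells or of the law of the shocks, but takes exponential time. We also show that a clean sample can be simulated only up to size $Jn/(1+n\tau\sqrt B)$, so the guarantee cannot be obtained by repairing the data before training.

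## 1 Introduction

Consider a diagnostic model trained on records from a few laboratories. Each laboratory departs from the population of interest through many small, unrelated causes, such as a reagent lot that affects one assay or a local habit in recording one condition. These departures cancel across all laboratories, but not across the few that we observe. We would like to know how much clean data the records can replace.

Lyubarskaja and Rothenhäusler [13] model this situation by drawing a perturbation $\xi\sim\Xi$ and then $n$ observations from a law $P_\xi$ that fluctuates around the target $P_0$. They show that local polynomial estimators attain their usual rate with $n$ replaced by
$$n_{\rm eff}=\frac{n}{1+n\tau},$$
where $\tau$ is the strength of the perturbation. They ask whether the same principle applies to random forests, boosting and deep learning.

Such learners are nonlinear in the data, so a mean-zero perturbation can bias them. Moreover, they are often trusted on empirical grounds, with no i.i.d. proof that could be adapted. We therefore study all learners at once. What is the largest $k$ such that, whatever risk a learner achieves with $k$ clean observations, the perturbed data achieve it too?

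**An exchange rate between perturbed and clean data.** Suppose that we have $J$ datasets, and that each perturbation acts independently on $B$ unknown cells (Definition 1). Put
$$N_r=\frac{Jn}{1+n\tau B^{1/r}}.\tag{1}$$
The effective sample size principle predicts the answer $N_\infty=Jn_{\rm eff}$. We prove that the answer is $N_{J+1}$. For example, when $B=1/\tau$ and $n\ge1/\tau$, the values are as follows.

| Number of datasets | $1$ | $2$ | $3$ | at least $\log(1/\tau)$ |
|---|---|---|---|---|
| Clean observations that each is worth | $\tau^{-1/2}$ | $\tau^{-2/3}$ | $\tau^{-3/4}$ | $\tau^{-1}$ |

To see where the exponent comes from, suppose that the cells were known and had equal probability. We could assign $k$ points to cells at random and fill each cell with observations from distinct datasets. This gives a clean sample until some cell receives $J+1$ points, which happens at $k\asymp JB^{J/(J+1)}$. With unknown cells, a clean sample of this size cannot be produced for $J\ge2$. Nevertheless, we can still recover the average output that any learner would have on such a sample.

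**Our contributions.**

1. **A guarantee for every learner.** We introduce *complex bagging*, which turns any learner into an estimator for perturbed data. For $k\lesssim N_{J+1}$, its quadratic risk is at most twice that of the learner on $k$ clean observations (Theorem 3.1). We assume nothing about the stability of the learner or the form of $P_0$. Theorem 3.2 gives the corresponding result for the partition models of [9, 13] with bounded weights.
2. **Optimality.** Beyond a constant multiple of $N_{J+1}$, there are questions about the regression function that clean data answer and perturbed data do not. The constants are uniform in $n$, $J$, $\tau$ and $B$ (Theorem 4.1).
3. **A gap between learning and simulation.** The largest clean sample that can be simulated has size of order $N_2$, which pooling attains (Theorem 4.2). Thus the first result does not follow from any Le Cam approximation of the clean experiment.

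**Related work.** The closest result is the analysis of local polynomials in [13], whose matching lower bound assumes that $n\tau$ is bounded. Jeong and Rothenhäusler [9] introduced the random reweighting model and derived the variance inflation for means and M-estimators. Later work treats several perturbed datasets [10] and shifts with a systematic component [11]. These results concern particular estimators. To our knowledge, no guarantee at the scale $n_{\rm eff}$ was known for arbitrary learners.

Complex variables were used to remove Gaussian measurement error from analytic functions by Stefanski [15], with a version for replicates in [16]. Our estimator combines this idea with bagging [4]. Our weights come from the zeros of the truncated exponential, which also supply complex step sizes in numerical integration [7]. The analysis uses the Fock space structure of the Poisson process [12] and a norm on entire functions going back to Bargmann [3]. Its main new step is a dimension-free inequality for non-Gaussian shocks (Lemma B.3).

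The lower bound uses the familiar fact that $J$ Bernoulli trials reveal only $J$ moments of a mixing law; see [17]. The simulation question is related to sample amplification [1, 2]. Garg et al. [6] show, for uniformity testing, that knowing which source produced each observation can be essential.

Section 2 defines the model. Section 3 presents complex bagging and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Cellwise Random Unbiased Perturbations

### 2.1 Definition

Let $P_0$ be a law for $Z=(X,Y)$ on a standard Borel space. The general definition in [13] specifies two moments of the shift. Both generative examples there have more structure: separate regions of the sample space are perturbed independently. We take this structure as our definition.

**Definition 1 (Cellwise RUP).** Let $\tau>0$, $B\in\mathbb N$ and $L\ge1$. A random probability measure $P_\xi$, with $\xi\sim\Xi$, belongs to $\mathcal R(P_0;\tau,B,L)$ if it has a jointly measurable density $\ell_\xi$ with respect to $P_0$, and the following hold for some measurable partition $C_1,\dots,C_B$.

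1. **Unbiasedness.** $\mathbb E_\Xi\ell_\xi=1$.
2. **Independence.** The shocks $H_b=(\ell_\xi-1)\mathbf 1_{C_b}$, $b\le B$, are independent.
3. **Strength.** $\int H_b^2\,dP_0\le\tau$ almost surely, for each $b$.
4. **Overlap.** $\ell_\xi\le L$.

We draw $\xi_1,\dots,\xi_J$ i.i.d. from $\Xi$, and then draw a dataset $D_j$ from each $P_{\xi_j}$. The cells and $\Xi$ are unknown and may depend on $P_0$. The upper bounds allow the marginal of $X$ to shift. The lower bounds keep it fixed.

The parameter $\tau$ plays the same role as in [13].

**Proposition 2.1.** *For $g\in L^2(P_0)$, the average of $g$ over one dataset of size $n$ has mean $\mathbb E_0g$ and variance at most $\operatorname{Var}_0(g)/n_{\rm eff}$.*

### 2.2 Examples

#### 2.2.1 The partition model

Divide the sample space into $B_X$ rows, and each row into $B_\varepsilon$ bins, so that all $m=B_XB_\varepsilon$ bins have probability $1/m$. Draw i.i.d. positive weights $\xi_{ic}$. On bin $c$ of row $i$, set
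$$\ell_\xi=\xi_{ic}/\bar\xi_i,\qquad \bar\xi_i=B_\varepsilon^{-1}\sum_c\xi_{ic}.$$
In [13], rows are quantile intervals of $X$ and bins are quantile intervals of the noise $Y-f(X)$. The strength is of order $1/m$. The case $B_X=1$ is the model of [9], applied to its latent uniform variable. Normalization makes the bins within a row dependent, so we treat this model separately in Theorem 3.2.

#### 2.2.2 Correlated noise with bounded shifts

Let $Y=f(X)+\xi_{b(X)}+\varepsilon$, where $b(X)$ indexes $B$ equally likely buckets. The shifts $\xi_b$ are i.i.d., centered and bounded by $h$. The noise is centered, independent of $(X,\xi)$, and has a $\Lambda$-Lipschitz log-density, as logistic and Laplace noise do.

**Proposition 2.2.** *The law $P_0=\mathbb E_\Xi P_\xi$ has regression function $f$. The perturbation belongs to $\mathcal R(P_0;\tau,B,L)$ with $L=e^{2\Lambda h}$ and $\tau=(L-1)^2/B$.*

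Both propositions are proved in Appendix A.

## 3 Upper Bounds for Arbitrary Learners

### 3.1 Preliminaries

A *learner* $A$ is a measurable map from finite samples to a separable real Hilbert space. Its output may be a fitted function, a prediction at one point, a parameter estimate or a test decision. We take $A$ to be deterministic and symmetric. This loses nothing, since averaging over random seeds and orderings cannot increase quadratic risk.

The main inequality is cleanest for Poisson sample sizes. We write $D\sim\mathrm{Poi}(kP)$ for a sample consisting of a Poisson($k$) number of i.i.d. draws from $P$. Fixed sizes are treated in Corollary 3.1.

### 3.2 Complex bagging under RUPs

Ordinary subbagging keeps each observation with probability $k/(Jn)$ and averages the learner over the resulting subsamples. We replace the common factor $1/J$ by complex numbers $a_1,\dots,a_J$, defined by
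$$\prod_{j=1}^J(1+a_jt)=\sum_{r=0}^J\frac{t^r}{r!}.\tag{2}$$
For $J=1$ this gives $a_1=1$, and for $J=2$ it gives $(1\pm i)/2$.

**Definition 2 (Complex bagging).** With $p_j=ka_j/n$, let $\hat A=\operatorname{Re}\tilde A$, where
$$\tilde A=\sum_{S_1\subseteq D_1,\dots,S_J\subseteq D_J}A(S_1\cup\dots\cup S_J)\prod_{j=1}^Jp_j^{|S_j|}(1-p_j)^{|D_j|-|S_j|}.$$

The learner is only run on ordinary subsets of the observations. The estimator combines these fits with signed coefficients that sum to one.

**Theorem 3.1.** *Let $P_0$ be any law, and let the perturbation belong to $\mathcal R(P_0;\tau,B,L)$. Let $D_j\sim\mathrm{Poi}(nP_{\xi_j})$ for $j\le J$, and let $D_0\sim\mathrm{Poi}(kP_0)$. Suppose that*
$$\gamma:=840\,\frac kJ\Big(\frac Ln+\tau B^{1/(J+1)}\Big)\le1.$$
*Then every learner with $\mathbb E\|A(D_0)\|^2<\infty$ satisfies*
$$\mathbb E\|\hat A-\mathbb EA(D_0)\|^2\le\gamma\,\mathbb E\|A(D_0)-\mathbb EA(D_0)\|^2.\tag{3}$$
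*Consequently, for every target $f$ in the Hilbert space,*
$$\mathbb E\|\hat A-f\|^2\le(1+\gamma)\,\mathbb E\|A(D_0)-f\|^2.\tag{4}$$

The proof, in Appendix B, rests on the identities
$$\sum_ja_j=1,\qquad\sum_ja_j^r=0\quad(2\le r\le J).$$
Complex bagging acts like sampling from the complex measure $\sum_ja_jP_{\xi_j}$. By these identities, the deviation of that measure from $P_0$ has vanishing moments of orders $1,\dots,J$ in every cell, wherever the cells are. The coefficients in Definition 2 can be exponentially large, so the main task is to show that the variance does not grow.

**Theorem 3.2.** *In the partition model, suppose that the weights lie in an interval $[\xi_-,\xi_+]$ with $\xi_+/\xi_-\le L$. There is an absolute constant $C$ such that (3) and (4) hold with*
$$\gamma=CL^4\,\frac kJ\Big(\frac1n+m^{-J/(J+1)}\Big),$$
*provided that $\gamma\le1$.*

**Corollary 3.1 (Fixed sample sizes).** *Let the perturbation belong to $\mathcal R(P_0;\tau,B,L)$, and let each dataset have exactly $n$ observations. Let $A$ use exactly $k$ observations and take values in a closed convex set $\mathcal K$ of diameter $\Delta$. If $k\le N_{J+1}/(3360L)$, there is a $\mathcal K$-valued estimator $\hat f_k$, built only from $A$, $\mathcal K$ and the data, such that for every $f\in\mathcal K$,*
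$$\mathbb E\|\hat f_k-f\|^2\le2\,\mathbb E_{P_0^{\otimes k}}\|A-f\|^2+\Delta^2\big(2e^{-k/4}+Je^{-n/6}\big).$$

If $J+1\ge\log B$, then $N_{J+1}\ge Jn_{\rm eff}/e$. Logarithmically many datasets therefore give the effective sample size principle for the bagged version of every learner.

The comparison holds separately at each $P_0$. It transfers minimax rates, such as those of deep networks over compositional classes [14]. It also transfers any adaptivity of the learner, whether or not that adaptivity has been proved.

#### 3.2.1 Choosing the subsample size

The only tuning parameter is $k$. Holding out an entire dataset, as recommended in [13], selects it without estimating $\tau$ or $B$.

**Corollary 3.2.** *Suppose that $|Y|\le1$ and $f=\mathbb E_0[Y\mid X]$. For each $k$, let $A_k$ fit a function bounded by $1$ to $k$ observations, with clean risk $R(k)$ in squared $L^2(P_0^X)$ norm. Form $\hat f_k$ for all powers of two $k\le Jn$. Choose $\hat k$ by least squares on one further perturbed dataset of size $n$. Then, for every power of two $k\le N_{J+1}/(3360L)$,*
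$$\mathbb E\|\hat f_{\hat k}-f\|^2\le4R(k)+\frac{16\log_2(2Jn)}{n_{\rm eff}}+16e^{-k/4}+8Je^{-n/6}.$$

## 4 Minimax Lower Bounds

We now show that no estimator extends the range of $k$ in Corollary 3.1 by more than a constant factor. This holds even for binary targets, and even if the estimator is designed for the problem at hand.

**Definition 3.** Fix $n,J,\tau,B$, and consider $J$ datasets of size $n$. The following requirements are imposed on every sample space, uniformly over $P_0$ and over perturbations in $\mathcal R(P_0;\tau,B,2)$.

1. $k_{\rm test}$ is the largest $k$ with this property: any two families of laws that can be distinguished from $k$ clean observations with error probabilities at most $1/100$ can be distinguished from the perturbed data with error probabilities at most $1/4$.
2. $k_{\rm sim}$ is the largest $k$ for which some randomized function of the perturbed data has law within total variation distance $1/5$ of $P_0^{\otimes k}$.

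A single observation has marginal law $P_0$, and a test can be run on a simulated sample. Hence $1\le k_{\rm sim}\le k_{\rm test}$.

In the next two theorems, assume that $B\tau\le1$ and $n\ge6\log(100J)$. The first condition keeps $\chi^2(P_\xi\|P_0)$ at most one. The second is used only to pass from Poisson to fixed sample sizes.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that*
$$cN_{J+1}\le k_{\rm test}\le CN_{J+1}.$$

In particular, when $n\tau\ge1$, we have $k_{\rm test}\asymp Jn_{\rm eff}$ if and only if $J\gtrsim\log B$. For one dataset, ordinary subbagging is optimal, and the universal effective sample size is $n/(1+n\tau\sqrt B)$.

The main hard problem is to decide whether $\int f^{J+1}$ exceeds a threshold, in regression with binary outcomes. We construct two priors on $f$ under which the perturbed data have exactly the same law for every $n$. A clean sample separates them through groups of $J+1$ observations in the same cell.

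**Theorem 4.2.** *There are absolute constants $c,C>0$ such that*
$$cN_2\le k_{\rm sim}\le CN_2.$$
*The lower bound is attained by subsampling the pooled data.*

**Remark 4.1.** Take $n=B=1/\tau$ and $J=\lceil\log B\rceil$. The data then match every learner on order $JB$ clean observations, but can imitate only order $J\sqrt B$ of them. This resembles the distinction between less noisy and degraded channels in information theory [5]. No method that resamples or synthesizes a training set without consulting the learner can replace complex bagging.

Both theorems are proved in Appendix C.

## 5 Discussion

Additional datasets reduce variance by the usual factor $J$. Each also removes one more order of the bias that random perturbations induce in nonlinear procedures. In the worst case this second effect is polynomial in $B$, and it is complete after about $\log B$ datasets.

Our results have three limitations. First, they concern information, not computation. Definition 2 involves exponentially many fits, and we do not know which learners admit an efficient version.

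Second, we assume bounded likelihood ratios. The exponential weights and Gaussian shifts used as illustrations in [13] are not covered as stated.

Third, the lower bounds are worst-case statements over Definition 1. The construction for Theorem 4.1 lets the law of the shock, including its variance, differ across cells. We do not claim that Theorem 3.2 is sharp for identically distributed weights. Particular learners can also do better than the universal bound, as local polynomials do with one dataset [13]. Identifying the learners that need only a bounded number of datasets is a natural next question.

## A Properties of the RUP Models

*Proof of Proposition 2.1.* The claim about the mean follows from unbiasedness, so assume that $\mathbb E_0g=0$. By independence and Cauchy–Schwarz,
$$\operatorname{Var}_\Xi(\mathbb E_\xi g)=\sum_b\mathbb E\Big(\int H_bg\,dP_0\Big)^2\le\tau\sum_b\int_{C_b}g^2\,dP_0=\tau\,\mathbb E_0g^2.$$
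The expected conditional variance of the average is at most $\mathbb E_0g^2/n$. Adding the two bounds proves the claim. ∎

*Proof of Proposition 2.2.* Let $p$ be the noise density. Under $P_0$, the residual $Y-f(X)$ is independent of $X$ and has the centered density $\bar p=\mathbb Ep(\cdot-\xi_1)$. The Lipschitz condition gives $1/L\le p(\cdot-\xi_b)/\bar p\le L$. Thus $|H_b|\le L-1$ on a bucket of probability $1/B$, and $H_b$ depends only on $\xi_b$. ∎

## B Proof of Upper Bounds

### B.1 Notation and two elementary lemmas

Let $\mathfrak h=L^2(kP_0)$, with $\langle\phi,\psi\rangle=k\int\phi\psi\,dP_0$. We extend this pairing *bilinearly* to the complexification of $\mathfrak h$ and to its tensor powers. The symbol $\|\cdot\|$ denotes the usual Hermitian norm, so Cauchy–Schwarz still applies. All random elements of $\mathfrak h$ below are bounded.

For a complex random element $V$, consider two properties:
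$$\begin{aligned}
\mathsf M(u):&\quad\mathbb E\|V\|^{2r}\le r!\,u^r&&\text{for all }r\ge1,\\
\mathsf T(u):&\quad\mathbb E|\langle T,V^{\otimes r}\rangle|^2\le r!\,u^r\|T\|^2&&\text{for all }r\ge1\text{ and all }r\text{-tensors }T.
\end{aligned}$$
By Cauchy–Schwarz, $\mathsf M(u)$ implies $\mathsf T(u)$.

Test functions $\phi,\psi$ are real and bounded. For kernels on test functions, $K\preceq K'$ means that $K'-K$ is positive semidefinite. By the Schur product theorem [8, Section 7.5], products of positive semidefinite kernels are positive semidefinite. Hence $0\preceq K_1\preceq K_1'$ and $0\preceq K_2\preceq K_2'$ imply
$$K_1K_2\preceq K_1'K_2',\qquad e^{K_1}\preceq e^{K_1'}.\tag{5}$$
To each $V$ we attach the positive semidefinite kernel
$$K_V(\phi,\psi)=\mathbb E\Big[e^{\langle V,\phi\rangle}\,\overline{e^{\langle V,\psi\rangle}}\Big].$$

**Lemma B.1.** *The weights (2) satisfy $\sum_ja_j=1$ and $\sum_ja_j^r=0$ for $2\le r\le J$. Moreover, $\alpha:=\sum_j|a_j|^2\le25/J$.*

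*Proof.* Let $s_J$ be the polynomial in (2). Near zero, $\log s_J(t)=t+O(t^{J+1})$. Comparing coefficients with $\sum_j\log(1+a_jt)$ gives the power sums.

If $|z|\le(J+1)/5$, then
$$|e^z-s_J(z)|\le\frac{|z|^{J+1}e^{|z|}}{(J+1)!}\le(e/5)^{J+1}e^{|z|}<e^{-|z|}\le|e^z|,$$
where the strict inequality uses $e^{7/5}<5$. So $s_J(z)\ne0$. The zeros of $s_J$ are the numbers $-1/a_j$, and therefore $|a_j|\le5/(J+1)$. ∎

**Lemma B.2.** *Let $G_1,G_2,\dots$ be i.i.d., bounded, centered elements of a real Hilbert space.*

*(i) If $G_1$ has $\mathsf M(h)$, then every finite sum $\sum_jc_jG_j$ with $c_j\in\mathbb C$ has $\mathsf M(8h\sum_j|c_j|^2)$.*

*(ii) The sum $V=\sum_{j\le J}a_jG_j$ satisfies $\mathbb EV^{\otimes r}=0$ for $1\le r\le J$.*

*Proof.* (i) Let $\epsilon_j$ be independent uniform signs. Then
$$\mathbb E\Big\|\sum_jc_jG_j\Big\|^{2r}\le4^r\,\mathbb E\Big\|\sum_j\epsilon_jc_jG_j\Big\|^{2r}\le4^r\,\mathbb E\Big(\sum_j\epsilon_j|c_j|\,\|G_j\|\Big)^{2r}.$$
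The first step is symmetrization. For the second, expand the power and bound each inner product by a product of norms; all mixed moments of the signs are nonnegative.

The variables $\epsilon_j\|G_j\|$ are independent and symmetric. Their even moments are at most those of $\mathcal N(0,h)$, since $s!\le(2s-1)!!$. The last expectation is thus at most $(2r-1)!!\,(h\sum_j|c_j|^2)^r$. Finally, $(2r-1)!!\le2^rr!$.

(ii) For real $\phi$, let $\kappa_r$ be the cumulants of $\langle G_1,\phi\rangle$. Near $t=0$,
$$\log\mathbb Ee^{t\langle V,\phi\rangle}=\sum_{r\ge2}\frac{\kappa_rt^r}{r!}\sum_ja_j^r=O(t^{J+1}).$$
Hence $\mathbb E\langle V,\phi\rangle^r=0$ for $1\le r\le J$. Polarization gives the claim. ∎

### B.2 The main inequality

**Lemma B.3.** *Let $V_1,\dots,V_B$ be independent and supported on disjoint sets $C_1,\dots,C_B$. Suppose that each has $\mathsf T(u)$ and satisfies $\mathbb EV_b^{\otimes r}=0$ for $1\le r\le J$. Put $V=\sum_bV_b$ and $v=3uB^{1/(J+1)}$. Then*
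$$K_V(\phi,\psi)\preceq e^{1/3}e^{v\langle\phi,\psi\rangle},\tag{6}$$
*and $V$ has $\mathsf T(e^{1/3}v)$.*

*Proof.* Let $\kappa=u/v\le1/3$. Fix $b$, test functions $\phi_i$, and complex coefficients $c_i$. For $r\ge0$, define
$$T_r=\sum_ic_i(\phi_i\mathbf 1_{C_b})^{\otimes r},\qquad F_r=\frac{\langle T_r,V_b^{\otimes r}\rangle}{r!},\qquad t_r^2=\frac{v^r\|T_r\|^2}{r!}.$$
Expanding the exponentials gives
$$\sum_ic_ie^{\langle V_b,\phi_i\rangle}=\sum_{r\ge0}F_r,\qquad\sum_{i,l}c_i\bar c_l\,e^{v\langle\phi_i,\phi_l\mathbf 1_{C_b}\rangle}=\sum_{r\ge0}t_r^2.$$
Here $F_0$ is a constant of modulus $t_0$. By assumption, $\mathbb E|F_r|^2\le\kappa^rt_r^2$ for all $r$, and $\mathbb EF_r=0$ for $1\le r\le J$.

Let $F_+=\sum_{r\ge1}F_r$ and $\beta^2=\sum_{r\ge1}t_r^2$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E|F_+|^2\le\beta^2\sum_{r\ge1}\kappa^r\le\frac{\beta^2}2,\qquad|\mathbb EF_+|^2\le\beta^2\sum_{r>J}\kappa^r\le\frac32\kappa^{J+1}\beta^2.$$
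Using $2xy\le2x^2+y^2/2$, we obtain
$$\mathbb E|F_0+F_+|^2\le t_0^2+2t_0\beta\sqrt{\tfrac32\kappa^{J+1}}+\frac{\beta^2}2\le(1+3\kappa^{J+1})(t_0^2+\beta^2).$$
In other words,
$$K_{V_b}(\phi,\psi)\preceq(1+3\kappa^{J+1})\,e^{v\langle\phi,\psi\mathbf 1_{C_b}\rangle}.$$

By independence, $K_V=\prod_bK_{V_b}$. By disjointness, $\sum_b\langle\phi,\psi\mathbf 1_{C_b}\rangle\preceq\langle\phi,\psi\rangle$. Also $3B\kappa^{J+1}=3^{-J}\le1/3$. Multiplying the bounds with (5) proves (6).

For the last claim, evaluate (6) at $(s\phi,t\psi)$ and apply $\partial_s^r\partial_t^r$ at $s=t=0$. This operation preserves positive semidefiniteness, because it is a limit of the same finite difference applied in each argument. It yields
$$\mathbb E|\langle T,V^{\otimes r}\rangle|^2\le e^{1/3}r!\,v^r\|T\|^2$$
for $T$ in the span of the tensors $\phi^{\otimes r}$. That span is dense in the symmetric tensors. Symmetrizing a general $T$ leaves the left side unchanged and does not increase $\|T\|$. ∎

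The next lemma passes from (6) to arbitrary learners and accounts for sampling noise.

**Lemma B.4.** *Suppose that $\ell_\xi\le L$, that $V=\sum_ja_j(\ell_{\xi_j}-1)$ satisfies (6), and that $t:=v+kL\alpha/n\le1$. Then (3) holds with $e^{1/3}t$ in place of $\gamma$.*

*Proof.* By summing over an orthonormal basis, it suffices to treat real-valued learners. The map $A\mapsto\tilde A$ is linear and fixes constants, so we may assume that $\mathbb EA(D_0)=0$.

Conditioning on the sample size shows that, for $D\sim\mathrm{Poi}(\mu)$ and bounded complex $g$,
$$\mathbb E\prod_{z\in D}(1+g(z))=\exp\int g\,d\mu.\tag{7}$$
Consider the learners
$$\mathcal E_\phi(D)=e^{-\langle\phi,1\rangle}\prod_{z\in D}(1+\phi(z)).$$
By (7), $\mathbb E\mathcal E_\phi(D_0)=1$ and $\mathbb E[\mathcal E_\phi(D_0)\mathcal E_\psi(D_0)]=e^{\langle\phi,\psi\rangle}$. Their linear span is dense in $L^2$ of the law of $D_0$ [12, Lemma 18.4].

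For these learners, the sum in Definition 2 factorizes:
$$\tilde{\mathcal E}_\phi=e^{-\langle\phi,1\rangle}\prod_j\prod_{z\in D_j}(1+p_j\phi(z)).$$
Apply (7) to each dataset, using $np_j=ka_j$ and $\sum_ja_j=1$. This gives
$$\mathbb E\Big[\tilde{\mathcal E}_\phi\overline{\tilde{\mathcal E}_\psi}\,\Big|\,\xi_1,\dots,\xi_J\Big]=e^{\langle V,\phi\rangle}\,\overline{e^{\langle V,\psi\rangle}}\,e^{\langle\phi,g\psi\rangle},\qquad g=\frac kn\sum_j|a_j|^2\ell_{\xi_j}.$$
Since $0\le g\le kL\alpha/n$, (5) lets us replace $g$ by this constant to get an upper bound in the order $\preceq$. Taking expectations and using (6),
$$\mathbb E\Big[\tilde{\mathcal E}_\phi\overline{\tilde{\mathcal E}_\psi}\Big]\preceq e^{1/3}e^{t\langle\phi,\psi\rangle}.$$

Now let $A=\sum_ic_i\mathcal E_{\phi_i}$, where centering means that $\sum_ic_i=0$. With $T_r=\sum_ic_i\phi_i^{\otimes r}$, we have $T_0=0$, so
$$\mathbb E|\tilde A|^2\le e^{1/3}\sum_{r\ge1}\frac{t^r\|T_r\|^2}{r!}\le e^{1/3}t\sum_{r\ge1}\frac{\|T_r\|^2}{r!}=e^{1/3}t\,\mathbb EA(D_0)^2.$$

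A general centered $A$ is the limit of such learners $A_i$ in $L^2$. Along a subsequence, the convergence also holds $P_0^{\otimes s}$-almost everywhere for every $s$. Given the dataset sizes, every subset of $s$ observations has a law that is absolutely continuous with respect to $P_0^{\otimes s}$. The sum in Definition 2 is finite, so $\tilde A_i\to\tilde A$ almost surely. Fatou's lemma and $|\hat A|\le|\tilde A|$ complete the proof. ∎

*Proof of Theorem 3.1.* Let $H_{jb}$ be the shock of dataset $j$ in cell $b$. Since $\|H_{jb}\|^2\le k\tau$, Lemma B.2 shows that $V_b=\sum_ja_jH_{jb}$ has $\mathsf M(8k\tau\alpha)$ and vanishing moments of orders $1,\dots,J$. Lemma B.3 gives (6) with $v=24k\tau\alpha B^{1/(J+1)}$. By Lemma B.1,
$$e^{1/3}(v+kL\alpha/n)\le\gamma\le1,$$
so Lemma B.4 gives (3).

Let $d=\|\mathbb EA(D_0)-f\|$ and $s^2=\mathbb E\|A(D_0)-\mathbb EA(D_0)\|^2$. Then
$$\mathbb E\|\hat A-f\|^2\le(d+\sqrt\gamma\,s)^2\le(1+\gamma)(d^2+s^2),$$
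which is (4). ∎

### B.3 The partition model

Normalizing a row changes its shock by a term of small norm. The next lemma allows that term to depend on the rest of the shock.

**Lemma B.5.** *If $U$ has $\mathsf T(v)$ and $R$ has $\mathsf M(u)$, then $U+R$ has $\mathsf T(4u+4v)$, whatever their joint law.*

*Proof.* It suffices to consider a symmetric $r$-tensor $T$. Let $l+s=r$, and write $T=\sum_\nu T_\nu\otimes e_\nu$, where $(e_\nu)$ is a real orthonormal basis of $\mathfrak h^{\otimes s}$. Then
$$|\langle T,U^{\otimes l}\otimes R^{\otimes s}\rangle|^2\le\|R\|^{2s}\sum_\nu|\langle T_\nu,U^{\otimes l}\rangle|^2.$$
Apply $\mathsf T(v)$ to $T_\nu\otimes T_\nu$, and use $\sqrt{(2l)!}\le2^ll!$. Together with $\mathsf M(u)$, this gives
$$\big(\mathbb E|\langle T_\nu,U^{\otimes l}\rangle|^4\big)^{1/2}\le l!\,(2v)^l\|T_\nu\|^2,\qquad\big(\mathbb E\|R\|^{4s}\big)^{1/2}\le s!\,(2u)^s.$$
By Cauchy–Schwarz and $l!\,s!\le r!$,
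$$\mathbb E|\langle T,U^{\otimes l}\otimes R^{\otimes s}\rangle|^2\le r!\,(2v)^l(2u)^s\|T\|^2.$$
The binomial expansion and Minkowski's inequality now give
$$\mathbb E|\langle T,(U+R)^{\otimes r}\rangle|^2\le r!\,(\sqrt{2v}+\sqrt{2u})^{2r}\|T\|^2\le r!\,(4u+4v)^r\|T\|^2.\qquad∎$$

*Proof of Theorem 3.2.* Rescale the weights to have mean one. Fix a row, and write $w_c=\xi_c/\bar\xi$ for its normalized weights. Both $\xi_c$ and $w_c$ lie in $[0,L]$, and $\mathbb Ew_c=1$ by exchangeability. With $\mathbf 1_c$ denoting the indicator of bin $c$, the shock of the row is $U+R$, where
$$U=\sum_c(\xi_c-1)\mathbf 1_c,\qquad R=\sum_c(w_c-\xi_c)\mathbf 1_c=(1-\bar\xi)\sum_cw_c\mathbf 1_c.$$
Both terms are centered. Let $U_j,R_j$ be their copies in dataset $j$.

The summands of $U$ are independent, have disjoint supports, and have squared norm at most $L^2k/m$. By Lemmas B.2 and B.3, $\sum_ja_jU_j$ has
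$$\mathsf T\big(34L^2B_\varepsilon^{1/(J+1)}\alpha k/m\big).$$

By Lemma B.2(i) on the real line, $1-\bar\xi$ has $\mathsf M(8L^2/B_\varepsilon)$. Since $\|R\|^2\le(1-\bar\xi)^2L^2B_\varepsilon k/m$, the term $R$ has $\mathsf M(8L^4k/m)$. Hence $\sum_ja_jR_j$ has $\mathsf M(64L^4\alpha k/m)$.

Lemma B.5 shows that $\sum_ja_j(U_j+R_j)$ has
$$\mathsf T\big(400L^4B_\varepsilon^{1/(J+1)}\alpha k/m\big).$$
Its moments of orders $1,\dots,J$ vanish by Lemma B.2(ii). The $B_X$ rows are independent and disjoint, so a second application of Lemma B.3 gives (6) with $v=1200L^4\alpha k\,m^{-J/(J+1)}$. We conclude by Lemmas B.1 and B.4, as in the proof of Theorem 3.1. ∎

### B.4 Proofs of the corollaries

We use the Chernoff bounds
$$\mathbb P(\mathrm{Poisson}(2k)<k)\le e^{-k/4},\qquad\mathbb P(\mathrm{Poisson}(n/2)>n)\le e^{-n/6}.\tag{8}$$

*Proof of Corollary 3.1.* Let $A'$ average $A$ over all subsets of size $k$, and return a fixed point of $\mathcal K$ if there are none. By Jensen's inequality and (8), its risk on $\mathrm{Poi}(2kP_0)$ exceeds the clean risk of $A$ by at most $\Delta^2e^{-k/4}$.

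Take an independent Poisson($n/2$) number of observations from each dataset. Apply complex bagging to $A'$ with parameters $(2k,n/2)$, and project the result onto $\mathcal K$. Projection does not increase the distance to $f$. Theorem 3.1 applies, since $\gamma\le3360Lk/N_{J+1}\le1$.

If some dataset has too few observations, return a fixed point of $\mathcal K$ instead. By (8), this adds at most $\Delta^2Je^{-n/6}$ to the risk. ∎

*Proof of Corollary 3.2.* Here $\Delta=2$, and projection is pointwise clipping. Condition on the candidates, and put
$$d_k=\|\hat f_k-f\|,\qquad g_k=(Y-\hat f_k(X))^2-(Y-f(X))^2.$$
Then $\mathbb E_0g_k=d_k^2$ and $\mathbb E_0g_k^2\le16d_k^2$. Let $\bar g_k$ be the holdout average, and let $e_k=d_k^2-\bar g_k$. Proposition 2.1 gives $\mathbb Ee_k=0$ and $\mathbb Ee_k^2\le16d_k^2/n_{\rm eff}$. Since $\bar g_{\hat k}\le\bar g_k$,
$$d_{\hat k}^2\le\bar g_k+e_{\hat k}\le\bar g_k+\frac{d_{\hat k}^2}2+\sum_{l:\,d_l>0}\frac{e_l^2}{2d_l^2}.$$
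There are at most $\log_2(2Jn)$ candidates. Therefore $\mathbb Ed_{\hat k}^2\le2d_k^2+16\log_2(2Jn)/n_{\rm eff}$. Average over the candidates and apply Corollary 3.1. ∎

## C Proof of Lower Bounds

Both properties in Definition 3 are preserved when $k$ decreases. Also,
$$N_r\ge\frac J2\min\Big\{n,\frac1{\tau B^{1/r}}\Big\}.$$
To bound a size by $CN_r$, it therefore suffices to bound it by $CJn$ and by $CJ/(\tau B^{1/r})$. Throughout, $C$ denotes an absolute constant.

### C.1 Proof of Theorem 4.1

**Achievability.** Let $19\le k\le N_{J+1}/6720$. Apply Corollary 3.1 to the clean test, with $\mathcal K=[0,1]$ and with $f\in\{0,1\}$ the correct answer. The mean squared error is at most $0.02+2e^{-19/4}+0.01<0.05$. Rounding the estimate gives a test with error probabilities below $1/5$. Together with $k_{\rm test}\ge1$, this proves $k_{\rm test}\ge cN_{J+1}$.

For the converse, let $X\sim\mathrm{Unif}[0,1]$ and $Y\in\{-1,1\}$. We use the following fact twice. The laws of $s$ independent signs with common mean $t$ or $-t$, where $t=1/(8\sqrt s)$, have Kullback–Leibler divergence
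$$st\log\frac{1+t}{1-t}\le\frac3{64}.$$
By Pinsker's inequality, no test between them has both error probabilities at most $1/4$.

**Step 1: the sampling limit.** Use no perturbation, and let $\mathbb E_0[Y\mid X]=\pm1/(8\sqrt{Jn})$. The $Jn$ observations cannot distinguish these two laws. By Chebyshev's inequality, $6400Jn$ clean observations can. Thus $k_{\rm test}\le CJn$.

**Step 2: a family of perturbations.** Let $I_1,\dots,I_B$ be equal intervals, and put $\delta^2=B\tau/16\le1/16$. For $\theta\in[-1,1]^B$, let $P_0$ have regression function $\delta\theta_b$ on $I_b$. Let $P_\xi$ have regression function $\delta\xi_b$ on $I_b$, where the $\xi_b$ are independent signs with means $\theta_b$. On $I_b$,
$$\ell_\xi=\frac{1+\delta\xi_by}{1+\delta\theta_by}\le2,\qquad\mathbb E\ell_\xi=1,\qquad\int H_b^2\,dP_0=\frac{\delta^2(\xi_b-\theta_b)^2}{B(1-\delta^2\theta_b^2)}\le\tau.$$
So the perturbation belongs to $\mathcal R(P_0;\tau,B,2)$. The perturbed data depend on $\theta$ only through the $JB$ signs $\xi_{jb}$.

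Take $\theta_1=\pm1/(8\sqrt J)$ and $\theta_b=0$ for $b>1$. The perturbed data cannot distinguish these two choices. On clean data, the sign of $\sum_{i\le k}Y_i\mathbf 1\{X_i\in I_1\}$ errs with probability at most $1024J/(k\tau)$. Hence
$$k_{\rm test}\le CJ/\tau.\tag{9}$$
Put $r=J+1$. If $B^{1/r}<200$, then (9) completes the proof. Assume from now on that $B^{1/r}\ge200$.

**Step 3: indistinguishable priors.** Let $\pi_+$ be the law of $\cos\omega$ when $\omega$ is uniform on $\{2\pi l/r:0\le l<r\}$. Define $\pi_-$ in the same way, with every angle shifted by $\pi/r$.

Under either law, $\mathbb E\cos(q\omega)=0$ for $1\le q<r$, while $\cos(r\omega)=\pm1$. The power $\cos^l\omega$ is a linear combination of $\cos(q\omega)$ for $0\le q\le l$, with top coefficient $2^{1-l}$. Thus $\pi_+$ and $\pi_-$ have the same first $J$ moments, and their $r$th moments are $c_r\pm2^{1-r}$ for some $c_r$.

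Draw the $\theta_b$ i.i.d. from $\pi_+$ or from $\pi_-$. The probability of any value of $(\xi_{1b},\dots,\xi_{Jb})$ is a polynomial of degree at most $J$ in $\theta_b$. The perturbed data therefore have the same law under both priors.

Define $\Psi(\theta)=B^{-1}\sum_b\theta_b^r=\delta^{-r}\int f^r$, and consider the two families
$$\mathcal P_\pm=\{\theta:\ \pm(\Psi(\theta)-c_r)\ge2^{-r}\}.$$
By Chebyshev's inequality, each prior misses its family with probability at most $4^r/B\le(4/200)^2$. A test with errors at most $1/4$ on both families would have average errors summing to less than one under the two priors. This is impossible, because the two laws of the data coincide.

**Step 4: a clean test.** Take a clean Poisson sample with mean $\lambda$ in each interval, where
$$\lambda\delta^2=200\,rB^{-1/r}.$$
Let $W_b$ be the sum of $Y_{i_1}\cdots Y_{i_r}$ over ordered $r$-tuples of distinct observations in $I_b$. Put $\mu_b=\lambda\delta\theta_b$. The $s$th factorial moment of a Poisson($\lambda$) variable is $\lambda^s$. Grouping pairs of tuples by the number $l$ of shared observations therefore gives
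$$\mathbb EW_b=\mu_b^r,\qquad\mathbb EW_b^2=\sum_{l=0}^r\binom rl^2l!\,\lambda^l\mu_b^{2(r-l)}.$$

The $W_b$ are independent, and $\hat\Psi=B^{-1}(\lambda\delta)^{-r}\sum_bW_b$ is unbiased for $\Psi(\theta)$. Since $\binom rl\,l!\le r^l$,
$$\operatorname{Var}\hat\Psi\le\frac1B\Big(1+\frac r{\lambda\delta^2}\Big)^r=\frac1B\Big(1+\frac{B^{1/r}}{200}\Big)^r\le100^{-r}.$$
Comparing $\hat\Psi$ with $c_r$ thus errs with probability at most $(4/100)^r\le0.0016$ on either family.

We have $\lambda B=3200r/(\tau B^{1/r})\ge6400$. By (8), the Poisson sample can be extracted from $\lceil2\lambda B\rceil$ clean observations, except with probability at most $e^{-2000}$. Together with Step 3, this gives $k_{\rm test}\le CJ/(\tau B^{1/(J+1)})$. ∎

### C.2 Proof of Theorem 4.2

**Achievability.** Since $k_{\rm sim}\ge1$, it suffices to treat $19\le k\le N_2/400$. Take a Poisson($2k/J$) number of observations from each dataset and pool them. By (8), enough observations are available except with probability at most $0.01$.

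Use the notation of Appendix B with $2k$ in place of $k$. Given the perturbations, the pooled Poisson sample has likelihood ratio $\mathcal E_V$ with respect to $\mathrm{Poi}(2kP_0)$, where
$$V=\sum_bV_b,\qquad V_b=J^{-1}\sum_jH_{jb}.$$
Each $V_b$ is centered and, by Lemma B.2, has $\mathsf M(u)$ with $u=16k\tau/J\le0.04/\sqrt B$.

Let $V'$ be an independent copy of $V$. Then $\mathbb E\langle V_b,V_b'\rangle=0$ and $\mathbb E|\langle V_b,V_b'\rangle|^s\le s!\,u^s$. The $\chi^2$ divergence of the pooled sample from $\mathrm{Poi}(2kP_0)$ therefore satisfies
$$1+\chi^2=\mathbb Ee^{\langle V,V'\rangle}=\prod_b\mathbb Ee^{\langle V_b,V_b'\rangle}\le(1+2u^2)^B\le e^{0.0032}.$$
So the total variation distance is below $0.04$. Output $k$ of the pooled points in random order. By (8), the result is within $0.01+0.04+e^{-k/4}<1/5$ of $P_0^{\otimes k}$.

**Converse.** Since $k_{\rm sim}\le k_{\rm test}$, we already have $k_{\rm sim}\le CJn$. The bound (9) handles $B<400$. It remains to show that simulation fails when
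$$B\ge400,\qquad k=\big\lceil20J/(\tau\sqrt B)\big\rceil.$$
Note that $k\ge2J$. Put $\rho=k\tau\sqrt B/J\ge20$ and $\mu_0=\tau k^2/(4J)$.

*The construction.* Let $M$ be a large multiple of $B$, and take the sample space $[M]^2$. Choose a map $b:[M]\to[B]$ uniformly among those with equal fibers. Independently, for each $x$, choose a uniform ordered pair of distinct labels $y_+(x),y_-(x)\in[M]$.

Let $X$ be uniform on $[M]$, and let $Y=y_S(X)$ for a hidden sign $S$. Under $P_0$, the sign is uniform and independent of $X$. Under $P_\xi$,
$$\mathbb E_\xi[S\mid X]=\delta\,\xi_{b(X)},$$
where now $\delta^2=B\tau$ and the $\xi_b$ are independent uniform signs. This perturbation belongs to $\mathcal R(P_0;\tau,B,2)$.

Say that a sample of size $k$ *passes* if its points lie in the support of $P_0$, have distinct covariates, and satisfy
$$W:=\sum_{i<i'}S_iS_{i'}\mathbf 1\{b(X_i)=b(X_{i'})\}\le\mu_0/2.$$
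For a clean sample, $\mathbb EW=0$ and $\operatorname{Var}W\le k^2/(2B)$. As $M\to\infty$, it passes with probability at least $1-32/\rho^2-o(1)\ge0.92-o(1)$.

*A simulator must copy its input.* Fix any simulator, and average over the random construction. With probability $1-o(1)$, the $Jn$ input covariates are distinct. On this event, the observed data are independent of the hidden variables $(b(X_i),S_i)_i$, because each label is uniform whatever its sign. An output point that is not an input point lies in the support of $P_0$ with probability at most $2/(M-1)$.

Up to an event of probability $o(1)$, passing therefore requires the output to consist of $k$ distinct input points. Their indices are independent of the hidden variables, and we condition on them. The law of the cell indices $b(X_i)$ tends to the i.i.d. uniform law as $M\to\infty$, so we may compute under that law.

*Copied points fail.* Suppose that $k_j$ of the points come from dataset $j$. The number of pairs from a common dataset is
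$$q=\sum_j\binom{k_j}2\ge\frac12\Big(\frac{k^2}J-k\Big)\ge\frac{k^2}{4J}.$$
Each such pair contributes $\delta^2/B=\tau$ to $\mathbb EW$, and every other pair contributes zero. Thus $\mu:=\mathbb EW=q\tau\ge\mu_0$.

To bound the variance, sum the covariances over ordered pairs of terms in $W$.

- Identical terms contribute at most $k^2/(2B)$ in total.
- Two terms sharing one index have covariance at most $\tau/B$ if the other two indices belong to a common dataset, and at most zero otherwise. There are at most $2kq$ pairs of the first kind.
- Two disjoint terms have covariance at most $\delta^4/B^3=\tau^2/B$, arising when all four points share a cell. It vanishes unless the four indices split into two pairs, each from a common dataset. There are at most $3q^2$ such ordered pairs of terms.

Hence $\operatorname{Var}W\le(k^2/2+2k\mu+3\mu^2)/B$. Chebyshev's inequality gives
$$\mathbb P(W\le\mu_0/2)\le\frac{4\operatorname{Var}W}{\mu^2}\le\frac{32}{\rho^2}+\frac{32}{\rho\sqrt B}+\frac{12}B\le0.19.$$

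On average over the construction, the simulated sample passes with probability at most $0.19+o(1)$. The error term is uniform over simulators. For large $M$, some realization of the construction therefore has total variation distance greater than $1/5$. This proves $k_{\rm sim}\le CJ/(\tau\sqrt B)$. ∎
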